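# Hybrid steepest descent for systems of equilibrium problems: an exact convergence criterion for shift-closed families of resolvent sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onjai-uea, Jaiboon, Kumam and Humphries proposed a hybrid steepest descent method for a common solution of $M$ equilibrium problems, a variational inequality and countably many fixed point problems in a Hilbert space. Each iteration applies the $M$ resolvents once, in a fixed order. We let each iteration follow any member of a family of *sweeps*, that is, finite lists containing all $M$ indices, with no bound on length or repetitions. Assume that a common solution exists, that the resolvent parameters stay away from zero, and that the other controls satisfy size conditions. We prove strong convergence whenever the family avoids a combinatorial pattern called a relay. In infinite dimension, for families closed under cyclic shifts, this condition is also necessary for convergence with all data and parameters, even in the weak topology. For $M=3$ we obtain an exact criterion for arbitrary families. The necessity proofs use unbounded resolvent parameters.

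**AMS Subject Classification:** 47H09; 47H10; 47J25.

**Keywords:** hybrid steepest descent method, system of equilibrium problems, product of resolvents, demiclosedness, $W$-mapping

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Bifunctions $F_1,\dots,F_M:C\times C\to\mathbb R$ define a system of equilibrium problems, whose solutions are the common points of the sets
$$EP(F_k)=\{x\in C:F_k(x,y)\ge0\ \ \forall y\in C\}.$$
Let $B:H\to H$ be $\xi$-inverse-strongly monotone, that is, $\xi>0$ and $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y$. Put
$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Given also nonexpansive mappings $T_1,T_2,\ldots:C\to C$, we seek a point of
$$\Theta=\bigcap_{k=1}^\infty \operatorname{Fix}(T_k)\cap\bigcap_{k=1}^M EP(F_k)\cap VI(C,B).$$

For one nonexpansive mapping $T$, Yamada [2] studied the hybrid steepest descent method $x_{n+1}=(I-\epsilon_nA)Tx_n$, with $A$ strongly monotone and Lipschitz. For linear $A$, Marino and Xu [3] added a viscosity term $\epsilon_n\gamma f(x_n)$, where $f$ is a contraction. To reach $\Theta$, Onjai-uea et al. [1] considered
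$$\begin{cases}
y_n=(1-\delta_n)x_n+\delta_nP_C(x_n-\alpha_nBx_n),\\
u_n=Q_ny_n,\\
x_{n+1}=\epsilon_n\gamma f(u_n)+\beta_nx_n+((1-\beta_n)I-\epsilon_nA)P_C(I-\lambda_nB)W_nu_n.
\end{cases}\tag{1.1}$$
Here $P_C$ is the metric projection, $W_n$ is the $W$-mapping of $T_1,\dots,T_n$, and $Q_n=J^{F_M}_{r_{M,n}}\cdots J^{F_1}_{r_{1,n}}$ is a product of resolvents. Their Theorem 3.2 asserts strong convergence under conditions that include vanishing increments of $\delta_n$ and $r_{k,n}$.

Conditions on increments can be avoided by the methods of Maingé [4] and of Aoyama and Kohsaka [5]. Sulaver [8] recently did so for one equilibrium problem combined with variational inequalities and $W$-mappings with general weights. Cegielski, Reich and Zalas [6] established the required regularity for products of bounded length, and Censor and Nisenbaum [7] studied string-averaging versions of Halpern's method. For (1.1), the property that this approach needs is
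$$y_n\rightharpoonup q,\quad y_n-Q_ny_n\to0\quad\Longrightarrow\quad q\in\bigcap_{k=1}^M EP(F_k).\tag{1.2}$$
It holds for products of bounded length, because every factor moves the point only slightly. Inner loops and adaptive repetitions produce unbounded lengths, and then the small moves can add up.

The same difficulty is familiar for unrestricted products of projections. Amemiya and Ando [9] proved weak convergence for finitely many subspaces, Dye and Reich [10] treated three convex sets, and Borodin and Kopecká [11] studied the weak cluster points for more sets.

In this article we prove (1.2), and strong convergence of (1.1) under conditions (C1)–(C4) below, for every family of sweeps without a relay (Theorem 3.3). In infinite dimension, with unbounded resolvent parameters allowed, no other shift-closed family has this property. For $M=3$ we decide the question for all families (Corollary 3.7). As an application, suppose that an iteration may run through the resolvents cyclically, from any position and any number of times. Then two of them may be raised to arbitrary powers, but in general three may not (Corollary 3.9).

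The comparison of weak limits along a product comes from [9–11]. The necessity proof uses a slowly turning weakly null curve, as in Hundal [12], and widely separated scales, as in [13]. Its construction of convex functions from a curve is related to [14].

## 2. Preliminaries

Every bifunction $F$ is assumed to satisfy, for $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [15, 16]. *For $r>0$ and $x\in H$ there is exactly one $z=J_r^Fx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_r^F$ is firmly nonexpansive, and its fixed point set is the closed convex set $EP(F)$.*

In particular,
$$\|J^F_rx-p\|^2\le\|x-p\|^2-\|J^F_rx-x\|^2\qquad(p\in EP(F)).\tag{2.1}$$
If $z=J^F_rx$ and $0<s\le r$, the definition gives $z=J^F_s(z+\frac sr(x-z))$. Hence
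$$\|J^F_sz-z\|\le\|z-x\|.\tag{2.2}$$

**Lemma 2.2** (Browder's demiclosedness principle). *Let $T:C\to H$ be nonexpansive and let $\{x_n\}\subset C$ be bounded. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, as $n\to\infty$ or along an ultrafilter, then $Tx=x$.*

Indeed, $\|x-Tx\|^2=\lim(\|x_n-Tx\|^2-\|x_n-x\|^2)\le0$.

**Lemma 2.3.** *Let $z\in VI(C,B)$, $0\le\lambda\le\bar\lambda<2\xi$, $c=1-\sqrt{\bar\lambda/(2\xi)}$ and $x^+=P_C(x-\lambda Bx)$. Then*
$$\|x-z\|^2-\|x^+-z\|^2\ge c\|x-x^+\|^2+2c\lambda\xi\|Bx-Bz\|^2+2\lambda\langle Bz,x^+-z\rangle,$$
*and all three terms on the right are nonnegative.*

*Proof.* Put $t=\|x-x^+\|$ and $b=\|Bx-Bz\|$. By the projection inequality, the left side is at least $t^2+2\lambda\langle Bx,x^+-z\rangle$. Now use $\langle Bx-Bz,x^+-z\rangle\ge\xi b^2-bt$ and $2\lambda bt\le(1-c)(t^2+2\lambda\xi b^2)$. ∎

**Lemma 2.4** [17]. *Let $d_n\ge0$ satisfy $d_{n+1}\le(1-t_n)d_n+t_nc_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup c_n\le0$. Then $d_n\to0$.*

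We call $1,\dots,M$ *letters*. A *factor* of a finite word is a string of consecutive letters in it. A *sweep* is a finite word containing every letter. A *product along* the sweep $k_1\cdots k_\ell$ is a mapping
$$J^{F_{k_\ell}}_{r_\ell}\cdots J^{F_{k_1}}_{r_1},$$
in which each position has its own parameter. A family $\mathcal L$ of words is *shift-closed* if $vv'\in\mathcal L$ implies $v'v\in\mathcal L$.

**Definition 2.5.** Let $(a_j,b_j)_{j\ge1}$ be pairs of letters such that each $a_j$ and each $b_j$ occurs infinitely often in the sequence of *marks* $a_1,a_2,\ldots$. Words $v_1,\dots,v_K$ are *blocks of order $K$* if

- $a_j$ occurs at least $K$ times in $v_j$, for $1\le j\le K$;
- $b_j$ occurs in neither $v_j$ nor $v_{j+1}$, for $1\le j<K$.

The sequence $(a_j,b_j)$ is a *relay* of $\mathcal L$ if, for every $K$, some word of $\mathcal L$ has a factor $v_1\cdots v_K$ made of such blocks. It is an *initial relay* if, for every $K$, some word of $\mathcal L$ equals $v_2\cdots v_K\,v\,v_1$, with such blocks and an arbitrary word $v$.

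For example, the family $\{(1^K2^K3^K)^K:K\ge1\}$ has a relay with marks $1,2,3,1,2,3,\ldots$ and $b_j=a_{j+2}$.

For either kind of relay, $b_j\notin\{a_j,a_{j+1}\}$. Consequently *there are at least three distinct marks*: both $a_1$ and $b_1$ are marks, so $a_j\ne a_{j+1}$ for some $j$, and then $b_j$ is a third mark.

## 3. Main results

Fix numbers $\mu_k\in(0,1)$. Following [18], put
$$U_{n,n+1}=I,\qquad U_{n,k}=\mu_kT_kU_{n,k+1}+(1-\mu_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.$$

**Lemma 3.1** (see [8, Theorem 3.1]). *If $x\in C$ and $z\in\bigcap_k\operatorname{Fix}(T_k)$, then*
$$\|x-z\|^2-\|W_nx-z\|^2\ge\sum_{k=1}^n\mu_1\cdots\mu_k(1-\mu_k)\|T_kU_{n,k+1}x-x\|^2.$$

*Proof.* Let $\Delta_k=\|x-z\|^2-\|U_{n,k}x-z\|^2$. The identity for the squared norm of a convex combination gives $\Delta_k\ge\mu_k\Delta_{k+1}+\mu_k(1-\mu_k)\|T_kU_{n,k+1}x-x\|^2$. Iterate, using $\Delta_{n+1}=0$. ∎

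**Lemma 3.2.** *Let $\mathcal L$ be a family of sweeps. Suppose that $\mathcal L$ has no relay, or that $M=3$ and $\mathcal L$ has no initial relay. Let $E=\bigcap_kEP(F_k)\neq\emptyset$, and let $Q_n$ be products along sweeps $\omega_n\in\mathcal L$, with all parameters at least $r_*>0$. Then (1.2) holds for every sequence $\{y_n\}\subset H$.*

*Proof.* Translate so that $0\in E$. For a set $\Lambda$ of letters, put $E_\Lambda=\bigcap_{k\in\Lambda}EP(F_k)$, with $E_\emptyset=H$. For $p\in H$, put $S(p)=\{k:p\in EP(F_k)\}$.

**Step 1.** We construct a limit path.

Let $\ell_n$ be the length of $\omega_n$, and let $y_{n,t}$ be the image of $y_n$ under the first $t$ resolvents. By (2.1), $\|y_{n,t}\|$ is nonincreasing in $t$, and
$$\sum_t\|y_{n,t}-y_{n,t-1}\|^2\le\|y_n\|^2-\|Q_ny_n\|^2\to0.\tag{3.1}$$
Fix a free ultrafilter on $\mathbb N$. In this proof, limits in $n$ are taken along it, and statements about $n$ are understood to hold on a set belonging to it.

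A *time* is a sequence $\tau=(\tau_n)$ of integers with $0\le\tau_n\le\ell_n$. Times are linearly ordered, from $0$ to $\ell=(\ell_n)$. Let $w(\tau)$ be the weak limit of $y_{n,\tau_n}$. Then $w(0)=w(\ell)=q$.

For an interval $I=[\sigma,\tau]$ of times, let $\Lambda(I)$ be the set of letters in positions $\sigma_n+1,\dots,\tau_n$ of $\omega_n$. Let $\Phi(I)$ be the set of *frequent* letters, whose number of occurrences there tends to infinity. Call $I$ *long* if $\Phi(I)\ne\emptyset$. Otherwise its length is bounded and we call it *short*. We have
$$I\text{ short}\ \Longrightarrow\ w\text{ is constant on }I\text{ and }\Lambda(I)\subset S(w(\sigma)),\tag{3.2}$$
$$p\in E_{\Phi(I)}\ \Longrightarrow\ \langle w(\tau)-w(\sigma),p\rangle\ge0.\tag{3.3}$$
Statement (3.2) follows from (3.1), from (2.2) with $s=r_*$, and from Lemma 2.2. For (3.3), frequent letters do not increase the distance to $p$, and the other letters occur boundedly often. Thus $\|y_{n,\tau_n}-p\|\le\|y_{n,\sigma_n}-p\|+o(1)$. Square, expand, and use $\|y_{n,\sigma_n}\|^2-\|y_{n,\tau_n}\|^2\to0$.

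Let $D(I)$ be the norm closure of $w(I)$. Call $I$ *anchored* if $D(I)$ meets $E_{\Lambda(I)}$.

**Step 2.** Let $I=[\sigma,\tau]$, and suppose that $\mathcal L$ has no relay or that $|\Lambda(I)|\le2$. We show that $\|w(\sigma)\|\le\|w(\tau)\|$ and that $I$ splits into finitely many anchored intervals.

Both claims hold for short intervals by (3.2). We use induction on the size of $\Lambda=\Lambda(I)$. Put $t_0=\sigma$. If $t_k<\tau$, let $t_{k+1}$ be the first time in $I$ at which all letters of $\Lambda$ have appeared after $t_k$, or $\tau$ if there is none. This definition is made for each $n$.

The interval $[t_k,t_{k+1}-1]$ has fewer letters than $I$. By induction and (3.2), $\|w\|$ is nondecreasing on $[t_k,t_{k+1}]$, and this interval splits as required. If some $t_k$ equals $\tau$, we are done.

Otherwise we obtain consecutive anchored intervals $I_i=[\sigma_i,\sigma_{i+1}]$, $i\ge0$, with $\sigma_0=\sigma$. On their union, $\|w\|$ is nondecreasing, with supremum $\rho$. Each letter of $\Lambda$ occurs in infinitely many $I_i$. Let $\Phi$ be the set of letters that are frequent in infinitely many $I_i$. Choose $i_0$ with $\Phi(I_i)\subset\Phi$ for $i\ge i_0$.

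*Case (a): there are points $p_i\in D(I_i)\cap E_\Phi$ for infinitely many $i$.* For such $i\ge i_0$, and $y\in D(I_l)$ with $l>i$, (3.3) gives $\langle y-p_i,p_i\rangle\ge0$. Therefore
$$\|y-p_i\|^2\le\|y\|^2-\|p_i\|^2\le\rho^2-\|w(\sigma_i)\|^2\to0\qquad(i\to\infty).$$
So the sets $D(I_l)$ converge uniformly to a point $p\in D(I)$ with $\|p\|=\rho$. For each $k\in\Lambda$, infinitely many of them meet $EP(F_k)$. Hence $p\in E_\Lambda$, and $I$ is itself anchored. Applying (3.3) to $[\sigma_i,\tau]$ and letting $i\to\infty$, we get $\langle w(\tau)-p,p\rangle\ge0$. Thus $\|w(\tau)\|\ge\rho\ge\|w(\sigma)\|$.

*Case (b): after increasing $i_0$, we have $D(I_i)\cap E_\Phi=\emptyset$ for all $i\ge i_0$.* Then $\Phi\ne\emptyset$, so infinitely many $I_i$ are long. We construct a relay from the intervals with $i\ge i_0$.

By (3.2), no letter outside $S(w(\sigma_i))$ occurs within bounded distance of $\sigma_i$. Hence each long $I_i$ can be cut into five long blocks, the first two with letters in $S(w(\sigma_i))$ and the last two with letters in $S(w(\sigma_{i+1}))$.

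For each $a\in\Phi(I_i)$ in turn, cut one block in which $a$ is frequent into $M$ blocks in which $a$ is frequent. At the end, every such $a$ is frequent in at least $M$ blocks. We can therefore mark each block with one of its frequent letters, so that all letters of $\Phi(I_i)$ are used. Finally, attach each maximal string of short intervals to a neighbouring block.

Any two consecutive blocks have all their letters in $S(p)$ for some $p\in D(I_i)$ with $i\ge i_0$. If both lie in one $I_i$, this holds because $I_i$ is anchored. Otherwise take for $p$ the value of $w$ at the junction, and use (3.2). As $p\notin E_\Phi$, the two blocks omit a letter $b_j\in\Phi$.

All marks belong to $\Phi$, and each letter of $\Phi$ is a mark infinitely often. For every $K$, the first $K$ blocks, read in a suitable $\omega_n$, are blocks of order $K$. So $\mathcal L$ has a relay with set of marks $\Phi\subset\Lambda$, and in particular $|\Lambda|\ge3$. This contradicts the hypothesis of Step 2.

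**Step 3.** We prove that $q\in E$ if $\|w\|$ is nondecreasing on $[0,\ell]$. By Step 2, this covers families without a relay.

Since $w(0)=w(\ell)$, the norm is constant. Let $\tau$ be the last time with $\Lambda([0,\tau])\subset S(q)$. By (3.3), $\langle w(\tau)-q,q\rangle\ge0$, so $w(\tau)=q$. If $\tau<\ell$, then (3.2) puts the next letter in $S(q)$, a contradiction. Hence $\tau=\ell$, and $S(q)$ contains every letter.

**Step 4.** Let $M=3$ and $q\notin E$. We construct an initial relay.

Step 2 is available for intervals with at most two letters, so its subdivision can be applied to $[0,\ell]$. By Step 3 the subdivision does not terminate. It gives intervals $I_0,I_1,\ldots$ starting at time $0$.

The closure of $\bigcup_iD(I_i)$ contains no $p\in E$. Indeed, such a point would satisfy $\|p\|\ge\|q\|$ and, by (3.3) and $w(\ell)=q$, also $\langle q-p,p\rangle\ge0$. This forces $p=q$. Hence case (a) is impossible. Case (b) holds with $\Phi=\{1,2,3\}$, and we may take $i_0=0$.

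Number the resulting blocks $v_2,v_3,\ldots$. The letters of $v_2$ lie in $S(q)$. By (3.2), there is a long interval $v_1$ ending at $\ell$ with letters in $S(q)$. It omits a letter, so it lies after every $I_i$. Mark it with a frequent letter and choose $b_1\notin S(q)$. This is an initial relay. ∎

**Theorem 3.3.** *Let $F_k,T_k,B$ be as above, with $\Theta\ne\emptyset$. Let $f:H\to H$ be a contraction with constant $\eta\in(0,1)$, let $A:H\to H$ be Lipschitz and $\bar\gamma$-strongly monotone, and let $0<\gamma<\bar\gamma/\eta$. Let $\mathcal L$ be a family of sweeps that has no relay or, if $M=3$, no initial relay. Starting from $x_1\in H$, generate $\{x_n\}$ by (1.1), where each $Q_n$ is a product along a sweep of $\mathcal L$. Assume that*

- (C1) *$\epsilon_n\in(0,1)$, $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$;*
- (C2) *$\beta_n\in(0,1)$ and $0<\liminf\beta_n\le\limsup\beta_n<1$;*
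- (C3) *$\delta_n\in[0,1]$, $\alpha_n\in[0,\bar\lambda]$ and $\lambda_n\in(0,\bar\lambda]$ for some $\bar\lambda<2\xi$, and $\epsilon_n/\lambda_n\to0$;*
- (C4) *all resolvent parameters are at least some $r_*>0$.*

*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique $z\in\Theta$ such that*
$$\langle(A-\gamma f)z,x-z\rangle\ge0\qquad\forall x\in\Theta.\tag{3.4}$$

*Proof.* The set $\Theta$ is closed and convex, and $A-\gamma f$ is Lipschitz and strongly monotone. So $z$ exists and is unique. Put
$$h=\gamma f(z)-Az,\qquad e_n=P_C(I-\lambda_nB)W_nu_n,\qquad d_n=\|x_n-z\|^2.$$

**Step 1.** We prove boundedness and two recursive estimates.

By Lemma 2.3, (2.1) and Lemma 3.1,
$$\|e_n-z\|\le\|W_nu_n-z\|\le\|u_n-z\|\le\|y_n-z\|\le\|x_n-z\|.\tag{3.5}$$
Choose $\gamma'\in(\gamma\eta,\bar\gamma)$ and put $\kappa=\gamma'-\gamma\eta$. If $L$ is a Lipschitz constant of $A$, then $I-tA$ has Lipschitz constant at most $(1-2t\bar\gamma+t^2L^2)^{1/2}\le1-t\gamma'$ for small $t>0$. With $t_n=\epsilon_n/(1-\beta_n)$,
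$$x_{n+1}-z-\epsilon_nh=\beta_n(x_n-z)+(1-\beta_n)\big[(I-t_nA)e_n-(I-t_nA)z\big]+\epsilon_n\gamma(f(u_n)-f(z)).$$
For large $n$, the norm of the right side is at most $(1-\kappa\epsilon_n)\|x_n-z\|$. Hence $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|h\|/\kappa\}$, so the iterates are bounded. Also, for large $n$,
$$d_{n+1}\le(1-\kappa\epsilon_n)d_n+2\epsilon_n\langle h,x_{n+1}-z\rangle.\tag{3.6}$$
Since $x_{n+1}=\beta_nx_n+(1-\beta_n)e_n+O(\epsilon_n)$, we further have
$$d_{n+1}\le d_n-(1-\beta_n)\big(d_n-\|e_n-z\|^2+\beta_n\|x_n-e_n\|^2\big)+O(\epsilon_n).\tag{3.7}$$

**Step 2.** Let $N=\{n:d_{n+1}>d_n-\epsilon_n\}$. We show that if $x_n\rightharpoonup q$ along an infinite subset of $N$, then $q\in\Theta$.

Along $N$, (3.7) gives $x_n-e_n\to0$, and so $x_{n+1}-x_n\to0$. It also shows that consecutive terms in (3.5) have squares differing by $O(\epsilon_n)$. Lemma 2.3, convexity of the squared norm and (C3) now give
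$$y_n-x_n\to0,\qquad e_n-W_nu_n\to0,\qquad BW_nu_n\to Bz,\qquad\langle Bz,e_n-z\rangle\to0.$$
Lemma 3.1 gives $T_kU_{n,k+1}u_n-u_n\to0$ for each $k$. Hence $U_{n,k}u_n-u_n\to0$ for each $k$, and therefore $W_nu_n-u_n\to0$ and $T_ku_n-u_n\to0$.

Thus $y_n-Q_ny_n\to0$, and $y_n,u_n,W_nu_n,e_n$ all converge weakly to $q\in C$ along the given subset. Lemma 3.2 yields $q\in\bigcap_kEP(F_k)$, and Lemma 2.2 yields $q\in\bigcap_k\operatorname{Fix}(T_k)$. Finally,
$$\xi\|BW_nu_n-Bq\|^2\le\langle BW_nu_n-Bq,W_nu_n-q\rangle\to0.$$
So $Bq=Bz$. As $\langle Bz,q-z\rangle=0$, we get $\langle Bq,y-q\rangle=\langle Bz,y-z\rangle\ge0$ for all $y\in C$.

**Step 3.** We prove convergence.

Put $c_n=2\langle h,x_{n+1}-z\rangle$ for $n\in N$, and $c_n=0$ otherwise. By Step 2 and (3.4), $\limsup c_n\le0$. Let $\kappa'=\min\{\kappa,(1+\sup_nd_n)^{-1}\}$. Using (3.6) on $N$, and $d_{n+1}\le d_n-\epsilon_n$ off $N$, we obtain
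$$d_{n+1}\le(1-\kappa'\epsilon_n)d_n+\epsilon_nc_n$$
for large $n$. Lemma 2.4 gives $x_n\to z$, and (3.5) gives $u_n\to z$. ∎

**Remark 3.4.** The scheme of [1] is the case $\mathcal L=\{12\cdots M\}$ with $A$ linear. We define $B$ on $H$ because $x_n$ may leave $C$. This costs nothing, by Kirszbraun's theorem applied to $I-2\xi B$.

As printed, condition (C3) of [1] asks the step sizes both to stay away from zero and to tend to zero. Our (C3) contains the first reading, and the second when $\epsilon_n/\lambda_n\to0$. Some extra restriction is needed for the second reading. Take $H=C=\mathbb R$, $A=B=T_k=I$, $F_k=0$, $f\equiv1$, $\gamma=1$, $\delta_n=0$ and $\lambda_n=\epsilon_n^2$. Then $x_n\to1$, whereas $\Theta=\{0\}$.

We turn to necessity. The next lemma converts a relay into a family of polygons.

**Lemma 3.5.** *Let $(a_j,b_j)$ be a relay or an initial relay, and let $X$ be an infinite-dimensional Hilbert space. There are $q\ne0$, integers $K_i$ with $a_{K_i}\ne a_1$, uniformly bounded points*
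$$w^i_0=0,\quad w^i_1=q,\quad w^i_2,\ \dots,\ w^i_{K_i}\qquad(i\ge1),$$
*and vectors $\hat w^i$ in $X$ such that:*

- (P1) *$\langle w^i_j-w^i_{j-1},w^{i'}_l\rangle>0$ whenever $i\le i'$, $j,l\ge1$ and $a_j\ne b_l$;*
- (P2) *$\hat w^i\perp w^{i'}_l$ for all $i'>i$ and all $l$, while $\hat w^i-w^i_{K_i}$ is orthogonal to $w^i_{K_i}$ and tends to $0$ in norm.*

*Proof.* We work in a copy of $L^2(\mathbb R)\oplus\ell^2\oplus Y$ inside $X$, where $Y$ is an orthogonal sum of countably many copies of $\ell^2$. Let $(e_i)$ be the standard basis of the middle summand.

**Step 1.** We construct a tree.

Put $t_m=\sum_{k<m}1/k$, $c_m=\exp(-2\sum_{k\ge m}k^{-2})$ and $\zeta_m(t)=c_m(4/\pi)^{1/4}e^{-2(t-t_m)^2}$. Then $\|\zeta_m\|<1$ and $\langle\zeta_m,\zeta_l\rangle=c_mc_le^{-(t_m-t_l)^2}$, so
$$\frac{\langle\zeta_{m+1},\zeta_l\rangle}{\langle\zeta_m,\zeta_l\rangle}=\exp\Big(\frac1{m^2}+\frac{2(t_l-t_m)}m\Big).\tag{3.8}$$
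This ratio exceeds $1$ for $l\ge m$ and tends to infinity with $l$. Choose $1=m_1<m_2<\cdots$ so that $h_i=e_i+\zeta_{m_i+1}/i$ satisfies
$$\langle2h_i-\zeta_{m_i},\zeta_l\rangle>0\qquad(l\ge m_{i+1}).\tag{3.9}$$
*Route $i$* joins, in order, the *nodes*
$$\zeta_1,\ \zeta_2,\ \dots,\ \zeta_{m_i},\ \zeta_{m_i}+h_i,\ 3h_i.$$
Its last two edges form *branch $i$*. List the edges $[\zeta_m,\zeta_{m+1}]$ in their natural order, and insert the two edges of branch $i$ just after the edge ending at $\zeta_{m_{i+1}}$.

Say that an edge $e'$ *follows* an edge $e$ if $e'$ is not listed before $e$, and $e,e'$ lie on routes $i,i'$, respectively, with $i\le i'$. Every edge follows itself. We claim that
$$\langle x'-x,y\rangle>0\quad\text{if }y\text{ is an endpoint of an edge following }[x,x'].\tag{3.10}$$
For $[\zeta_m,\zeta_{m+1}]$, use (3.8). The first edge of branch $i$ has direction $h_i$, which has positive inner product with every node. For the second edge, (3.9) handles the later edges, and its own endpoints are handled by
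$$\langle2h_i-\zeta_{m_i},3h_i\rangle\ge\langle2h_i-\zeta_{m_i},\zeta_{m_i}+h_i\rangle\ge2\|h_i\|^2-\|\zeta_{m_i}\|^2>0.$$

Add to each node $x$ a vector $\kappa_x\phi_x$, where the $\phi_x$ are orthonormal in the first summand of $Y$, $0<\kappa_x\le1$, and $\kappa_{3h_i}\le1/i$. In (3.10), only the inner products with $y=x$ decrease. At most two edges leave $x$, so (3.10) persists if $\kappa_x$ is small. From now on we use the perturbed nodes. Let $q$ be the first node. It has positive inner product with every node.

**Step 2.** We replace the edges by polygons, in the listed order.

Let $\Phi$ be the set of marks. Split the indices $2,3,\ldots$ into consecutive finite *rounds*, each containing every mark and ending with the mark $b_1$. Give $q$ the index $1$, and number the vertices consecutively along each route. A vertex $v$ of index $j$ has the label $b(v)=b_j$. The *step* into $v$, meaning the difference between $v$ and its predecessor, has the mark $a_j$.

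Let $V$ consist of all nodes and the finitely many other vertices constructed so far. We maintain three properties.

1. There are $v^*\in Y$, for $v\in V$, with $\langle v^*,v\rangle=1$ and $\langle v^*,v'\rangle=0$ for all other $v'\in V$.
2. A step on a treated edge $e$ has positive inner product with every element of $V$ on an edge following $e$. Also, $\langle q,v\rangle>0$ for all $v\in V$.
3. A step with mark $a$ on a treated edge $e$ has positive inner product with every vertex $v$ on an earlier listed edge for which $b(v)\ne a$.

Initially, take $x^*=\phi_x/\kappa_x$.

Let $e=[x,x']$ be the next edge, and put $d=x'-x$ and $n=|\Phi|$. Let $V^-$ be the finite set of vertices $v$ on earlier edges with $\langle d,v\rangle\le0$. For $a\in\Phi$, define
$$d_a=\frac dn+\sum_{v\in V^-}\Big(1-\frac{\langle d,v\rangle}n\Big)\big(1-n\mathbf 1_{\{a=b(v)\}}\big)v^*.$$
Since $b(v)\in\Phi$, we have $\sum_ad_a=d$. Moreover,
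$$\langle d_a,v\rangle=1\quad(v\in V^-,\ b(v)\ne a),\qquad\langle d_a,v\rangle=\frac{\langle d,v\rangle}n\quad(v\in V\setminus V^-).$$
Thus positive multiples of $d_a$ satisfy property 3. By (3.10), they also satisfy property 2 at the nodes.

Use the $N$ rounds that come after the index of $x$. At index $j$, make the step $d_{a_j}/(Nn_j)$, where $n_j$ counts the indices with mark $a_j$ in that round. Each round advances by $d/N$. So the polygon ends at $x'$ and stays within $\sum_a\|d_a\|/N$ of the segment $[x,x']$.

Consider $q$, the vectors $d_a$, and the old steps on edges that $e$ follows. These finitely many vectors have positive inner products with both $x$ and $x'$. For large $N$, they therefore have positive inner products with all the new vertices. This gives property 2.

Finally, add $\kappa\phi_v$ to each new interior vertex $v$, where the $\phi_v$ are orthonormal in an unused summand of $Y$. Only finitely many of the strict inequalities change, so they persist for small $\kappa>0$. Put $v^*=\phi_v/\kappa$ for these vertices, and replace each old $y^*$ by $y^*-\sum_{v\text{ new}}\langle y^*,v\rangle v^*$. This restores property 1. We also choose $N$ and $\kappa$ so that the polygon stays within distance $1$ of $[x,x']$.

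**Step 3.** We verify the conclusions.

Let $w^i_1,\dots,w^i_{K_i}$ be the vertices on route $i$. They are uniformly bounded, and $a_{K_i}=b_1\ne a_1$. Properties 2 and 3 give (P1). The vertices on an edge $[x,x']$ lie in $\operatorname{span}\{x,x'\}+Y$, so $e_i$ is orthogonal to the vertices of all later routes. Also, $\langle w^i_{K_i},e_i\rangle=3$ and $w^i_{K_i}-3e_i\to0$. Hence $\hat w^i=\frac13\|w^i_{K_i}\|^2e_i$ satisfies (P2). ∎

**Theorem 3.6.** *Let $H$ be infinite-dimensional, and let $\mathcal L$ be a family of sweeps with an initial relay. There are $u\in H$ and Lipschitz convex functions $g_1,\dots,g_M$, all minimized at $0$, with the following property. Take*
$$C=H,\quad F_k(x,y)=g_k(y)-g_k(x),\quad A=T_k=I,\quad B=0,\quad\gamma=1,\quad f\equiv u.$$
*For every $x_1$ and all controls satisfying* (C1)–(C3), *there are products $Q_n$ along sweeps of $\mathcal L$, with parameters at least $1$, for which the sequence (1.1) does not converge weakly.*

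*Proof.* Write $H=X\oplus X^\perp$ with both summands infinite-dimensional. Apply Lemma 3.5 in $X$, and choose orthonormal vectors $\varphi^i_j\in X^\perp$ for $i\ge1$ and $0\le j\le K_i$.

**Step 1.** We lift each polygon to a closed loop on a sphere.

Fix $i$ and omit it from the notation. Put $d_j=w_j-w_{j-1}$. By (P1), $d_j\ne0$ and $\langle d_j,w_{j-1}\rangle\ge0$. Set
$$R=\|w_K\|,\qquad p_j=w_j+\sum_{l=j+1}^K\big(\|w_l\|^2-\|w_{l-1}\|^2\big)^{1/2}\varphi_l\quad(0\le j\le K).$$
Then $\|p_j\|=R$. Loop $i$ consists of arcs $\Gamma_0,\dots,\Gamma_{K+1}$, in this order. Each has the form
$$c(\theta)=o+(\cos\theta)y+(\sin\theta)y',\qquad\theta_0\le\theta\le\pi/2,$$
where $o,y,y'$ are mutually orthogonal and $\|y\|=\|y'\|$:

- $\Gamma_0$ joins $y=R\varphi_0$ to $y'=p_0$, with $o=0$ and $\theta_0=0$.
- For $1\le j\le K$, let $y'$ be the projection of $w_j$ onto $\mathbb Rd_j$, and put $y=\|y'\|\varphi_j$ and $o=p_j-y'$. Choose $\theta_0\in[0,\pi/2)$ with $(1-\sin\theta_0)y'=d_j$. This arc $\Gamma_j$ joins $p_{j-1}$ to $p_j$, and its $X$-component runs over $[w_{j-1},w_j]$.
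- $\Gamma_{K+1}$ joins $y=w_K$ to $y'=R\varphi_0$, with $o=0$ and $\theta_0=0$.

Assign $\Gamma_j$ to block $j$ for $1\le j\le K$, assign $\Gamma_0$ to block $1$, and assign $\Gamma_{K+1}$ to block $K$. An arc of block $j$ has mark $a_j$. On $\Gamma_0,\dots,\Gamma_K$, put $\nu(\theta)=c'(\theta)$. On $\Gamma_{K+1}$, put $\nu(\theta)=-(\sin\theta)\hat w+(\cos\theta)R\varphi_0$.

For $\nu=\nu(\theta)$ on an arc with mark $a$, we claim:

(i) $\langle\nu,c(\theta)\rangle=0$, and $\langle\nu,x\rangle\ge0$ for each later point $x$ of the same loop on an arc with mark $a$.

(ii) $\langle\nu,x\rangle\ge0$ if $x$ belongs to a later loop and either is its initial point or lies on an arc of a block $l$ with $a\notin\{b_{l-1},b_l\}$. Here $b_0$ is ignored.

On a single arc, $\langle\nu(\theta),c(\theta')\rangle=\|y\|^2\sin(\theta'-\theta)$; for $\Gamma_{K+1}$ this uses (P2). On $\Gamma_j$, $1\le j\le K$, the vector $\nu$ is a nonnegative combination of $d_j$ and $-\varphi_j$. Later arcs have no $\varphi_j$-component, so (P1) gives (i). On $\Gamma_0$, the only negative coordinate of $\nu$ is along $\varphi_0$. The only later arc involving $\varphi_0$ is $\Gamma_{K+1}$, whose mark is $a_K\ne a_1$. This proves (i). In (ii) only the $X$-components contribute, and (P1) and (P2) apply.

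**Step 2.** We construct products that almost follow these loops.

Cut the arcs into small subarcs, and number the subarcs of all loops consecutively. Let subarc $m$ go from $c_m^-$ to $c_m^+$. Let $\nu_m$ be its angular length times the value of $\nu$ at its end. By Taylor's formula, a fine subdivision gives $\|\nu_m\|\le1$ and
$$\sum_{m\text{ in loop }i}\|c_m^+-c_m^--\nu_m\|\le\frac1i+2\|\hat w^i-w^i_{K_i}\|.\tag{3.11}$$
Using the initial relay at a large order, and absorbing surplus blocks into $v$, choose
$$\omega^i=v_2\cdots v_{K_i}\,v\,v_1\in\mathcal L.$$
Here each $v_j$ omits $b_{j-1}$ and $b_j$, and contains $a_j$ at least as many times as loop $i$ has subarcs. Let $\ell_i$ be the length of $\omega^i$. Choose $s_m\in(0,1]$ decreasing so fast that
$$\sum_{l>m}s_l\le2^{-m}s_m,\qquad\sum_{m\text{ in loops }i,i+1,\ldots}s_m\le\frac1{i\ell_i}.$$
Define
$$g_a(x)=\sum_{m\text{ with mark }a}s_m\max\{0,-\langle\nu_m,x\rangle\}.$$
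These functions are convex, Lipschitz and minimized at $0$. The bifunctions $F_a$ satisfy (A1)–(A4), and $J^{F_a}_r=(I+r\partial g_a)^{-1}$. Thus
$$\|J^{F_a}_rx-c\|\le\|x-c-r\zeta\|\qquad(\zeta\in\partial g_a(c)).\tag{3.12}$$

In $v_j$, assign the subarcs of block $j$, in order, to occurrences of $a_j$. Use the parameter $1/s_m$ at the position assigned to subarc $m$, and the parameter $1$ at all other positions. Call the resulting product $Q^i$.

Apply $Q^i$ to $p^i:=p^i_1$, and compare its intermediate points with a reference point starting at $p^i$. The reference point moves from $c_m^-$ to $c_m^+$ at an assigned position, and otherwise rests. So it traverses $\Gamma_2,\dots,\Gamma_{K_i+1}$, rests at $R_i\varphi^i_0$ during $v$, and returns to $p^i$ during $v_1$.

Consider the position assigned to subarc $m$, with letter $a$. By (i) and (ii), the terms of $g_a$ with index less than $m$ vanish at $c_m^+$, so they have the subgradient $0$ there. Term $m$ has the subgradient $-s_m\nu_m$. The remaining sum has Lipschitz constant at most $2^{-m}s_m$. By (3.12), the distance to the reference point grows by at most
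$$\|c_m^+-c_m^--\nu_m\|+2^{-m}.$$
At an unassigned position with letter $a$, the terms of $g_a$ from earlier loops vanish at the reference point, by (ii). There the distance grows by at most $1/(i\ell_i)$.

Summing and using (3.11), we see that the largest distance tends to $0$ as $i\to\infty$. In particular,
$$\eta_i:=\|Q^ip^i-p^i\|\to0,$$
and some intermediate point equals $R_i\varphi_0^i+o(1)$.

**Step 3.** We choose $u$ and the sequence $\{Q_n\}$.

For $y\in\Theta$, Step 2 and (2.1) give $\|R_i\varphi^i_0-y\|\le\|p^i-y\|+o(1)$. Here $\|p^i\|=R_i$ is bounded, $p^i\rightharpoonup q$ and $\varphi^i_0\rightharpoonup0$. Squaring gives $\langle q,y\rangle\le0$.

Since $\langle p^i,q\rangle=\|q\|^2$, a large positive multiple $u$ of $q$ satisfies
$$\|p^i-u\|^2\le\|u\|^2-2\qquad\forall i.\tag{3.13}$$
The solution of (3.4) is then $P_\Theta u=0$. The closed ball $G=\{x:\|x-u\|^2\le\|u\|^2-1\}$ does not contain $0$.

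Suppose that $x_N$ has been constructed and that $\beta_n+\epsilon_n\le1$ for $n\ge N$. If we use $Q^i$ from then on, then
$$x_{n+1}=\epsilon_nu+(1-\epsilon_n)S_nx_n,$$
where $S_n$ is a convex combination of $I$ and $Q^i$. Hence $\|x_n\|\le\max\{\|x_N\|,\|u\|\}$ and $\|S_nx_n-p^i\|\le\|x_n-p^i\|+\eta_i$. The identity for a convex combination, together with $\|x_{n+1}-u\|^2\le(1-\epsilon_n)\|S_nx_n-u\|^2$, gives
$$\|x_{n+1}-p^i\|^2\le\|x_n-p^i\|^2+D\eta_i+\epsilon_n\big(\|u-p^i\|^2-\|x_{n+1}-u\|^2\big),$$
with $D$ independent of $n$ and $i$. If $x_{n+1}\notin G$, the last term is at most $-\epsilon_n$, by (3.13).

Choose $N'$ with $\sum_{n=N}^{N'}\epsilon_n>1+\sup_i\|x_N-p^i\|^2$, and then $i$ with $(N'-N+1)D\eta_i\le1$. Summation shows that one of $x_{N+1},\dots,x_{N'+1}$ lies in $G$.

On the other hand, a family consisting of one word has no relay. By Theorem 3.3, using $Q^1$ for long enough brings the iterate as close to $0$ as we wish. Alternate these two procedures. The resulting sequence has a subsequence converging to $0$ and a subsequence in the weakly closed set $G$. It has no weak limit. ∎

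Call a family of sweeps *convergent in $H$* if the conclusion of Theorem 3.3 holds for all data as in that theorem, all products along its sweeps, and all parameters satisfying (C1)–(C4).

**Corollary 3.7.** *Let $H$ be infinite-dimensional.*

1. *For every $M$, a shift-closed family of sweeps is convergent in $H$ if and only if it has no relay.*
2. *For $M=3$, an arbitrary family of sweeps is convergent in $H$ if and only if it has no initial relay.*

*Both statements remain true if strong convergence is replaced by weak convergence.*

*Proof.* In a shift-closed family, every relay is an initial relay. Apply Theorems 3.3 and 3.6. ∎

**Corollary 3.8.** *Fix $p\ge1$. Call a word balanced if each of its factors of length $p$ omits at most one of the letters occurring in that word. The sweeps that are concatenations of at most $p$ balanced words form a convergent family in every Hilbert space.*

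*Proof.* Suppose that the balanced words have a relay. Fix $j$, and take $K\ge\max\{p,j+2\}$ with $b_j,b_{j+1}\in\{a_1,\dots,a_K\}$. Both letters occur in the word realizing order $K$, and both are absent from $v_{j+1}$. So $b_j=b_{j+1}$. Thus $(b_j)$ is constant, which is impossible because $b_1$ is a mark and $b_j\ne a_j$.

Next suppose that concatenations of two words from some family have a relay. At order $K$, let $j(K)$ be the number of blocks beginning in the first word. If $j(K)$ is unbounded, the first words realize the same relay. Otherwise the second words realize the tail $(a_j,b_j)_{j>\max_K j(K)}$. Hence the absence of relays survives a bounded number of concatenations, and Theorem 3.3 applies. ∎

This covers all families of bounded length and all sweeps $1^{m_1}\cdots M^{m_M}$. It also covers almost cyclic sweeps of any length into which one further letter is inserted at arbitrary places.

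**Corollary 3.9.** *Let $H$ be infinite-dimensional and $P\subset\{1,\dots,M\}$. Form all words obtained from $(12\cdots M)^m$, $m\ge1$, by replacing each occurrence of a letter of $P$ by an arbitrary positive power of it. These words and their cyclic shifts form a convergent family in $H$ if and only if $|P|\le2$.*

*Proof.* A factor that omits a letter contains each letter outside $P$ at most once. So the marks of any relay lie in $P$, which requires $|P|\ge3$.

Conversely, choose three letters of $P$ and raise each of their occurrences to the power $K$. Take $m$ large and start a new block at each of these powers. Two consecutive blocks omit the third chosen letter, so we obtain a relay. Apply Corollary 3.7. ∎

**Remark 3.10.** Shift-closedness cannot be dropped from Corollary 3.7(1). The sweeps beginning with $12\cdots M$ satisfy (1.2), by (3.2), and so form a convergent family. Yet this family has a relay when $M\ge3$. We do not characterize the convergent families that are not shift-closed when $M\ge4$. Nor do we claim necessity when the resolvent parameters are required to be bounded above.

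## References

1. Onjai-uea, N, Jaiboon, C, Kumam, P, Humphries, UW: Convergence of iterative sequences for fixed points of an infinite family of nonexpansive mappings based on a hybrid steepest descent methods. J Inequal Appl (2012)
2. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier (2001)
3. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J Math Anal Appl **318**, 43–52 (2006)
4. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal **16**, 899–912 (2008)
5. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl **2014**, 17 (2014)
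6. Cegielski, A, Reich, S, Zalas, R: Regular sequences of quasi-nonexpansive operators and their applications. SIAM J Optim **28**, 1508–1532 (2018)
7. Censor, Y, Nisenbaum, A: String-averaging methods for best approximation to common fixed point sets of operators: the finite and infinite cases. arXiv:2103.07891
8. Sulaver, E: Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. arXiv:2612.42517
9. Amemiya, I, Ando, T: Convergence of random products of contractions in Hilbert space. Acta Sci Math (Szeged) **26**, 239–244 (1965)
10. Dye, J, Reich, S: Unrestricted iterations of nonexpansive mappings in Hilbert space. Nonlinear Anal **18**, 199–207 (1992)
11. Borodin, PA, Kopecká, E: Weak limits of consecutive projections and of greedy steps. Proc Steklov Inst Math **319**, 56–63 (2022)
12. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal **57**, 35–61 (2004)
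13. Kopecká, E, Paszkiewicz, A: Strange products of projections. Israel J Math **219**, 271–286 (2017)
14. Durand-Cartagena, E, Lemenant, A: Self-contracted curves are gradient flows of convex functions. Proc Amer Math Soc **147**, 2517–2531 (2019)
15. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math Stud **63**, 123–145 (1994)
16. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J Nonlinear Convex Anal **6**, 117–136 (2005)
17. Xu, HK: Iterative algorithms for nonlinear operators. J London Math Soc **66**, 240–256 (2002)
18. Shimoji, K, Takahashi, W: Strong convergence to common fixed points of infinite nonexpansive mappings and applications. Taiwanese J Math **5**, 387–404 (2001)
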